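# Emphatic Temporal Difference Learning with Fixed-Rate Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized emphatic TD (RETD) subtracts a damped running average from the emphatic TD error. It has been analyzed with a vanishing averaging rate, but it is run with a fixed one. We ask how large the regularizer $c$ must be when the rate $\beta$ stays fixed, and show that no value suffices while the average retains any memory. Whenever $\beta(1+c)<1$, RETD diverges on a discounted problem with *tabular* features, a bounded follow-on trace, and importance ratios at most $1/\gamma$. The bound $1/\gamma$ is sharp. The cause is that a running average acts as a residual-gradient correction along the future trajectory of the behavior policy. We propose a repair that multiplies the memory of the average by one importance ratio. The repaired method is stable on every problem if and only if $\beta c\ge1-\sqrt\gamma$. We also determine the exact follow-on decay that it needs. On the line $\beta c=1-\gamma$ this decay can be arbitrarily small, so centering can replace emphasis as the source of stability, at the price of a sampling bias.

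## 1 Introduction

Bootstrapping from off-policy data can make linear temporal-difference (TD) learning diverge (Baird, 1995). Emphatic TD (ETD) prevents this by weighting updates with a follow-on trace (Sutton et al., 2016; Yu, 2015). The trace may have infinite variance. Shortening it helps, and stability is retained when its decay exceeds $\gamma^2$ (Hallak et al., 2016).

A second line of work modifies the error. Reward centering (Naik et al., 2024) and Bellman-error centering (Chen et al., 2025) subtract a learned scalar from it. Chen et al. (2026) showed that doing so can destroy the positive definiteness of ETD, and introduced RETD, which damps the scalar by a parameter $c$. Their key matrix is positive definite on every problem when $c\ge\gamma/(1-\gamma)$. That matrix describes the limit in which the learning rate of the scalar vanishes. Their main experiments hold this rate at $0.01$.

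This paper asks which values of $c$ are safe on every problem at a fixed centering rate. Existing constant-stepsize theory takes the quantifiers in the other order. Kwon et al. (2024), for example, fix a linear two-timescale problem, prove stability for sufficiently small stepsizes, and find a bias linear in the faster stepsize. The closest negative result is due to Antrobius and Zhang (2026). They show that the mean dynamics of tabular average-reward differential TD can have an unstable pair of complex eigenvalues. Per-state stepsizes remove that instability. Ours occurs in the discounted setting and comes from a negative determinant, so rescaling the states cannot remove it.

The main contributions are the following. First, we derive the key matrix at a fixed centering rate and prove that it governs the sampled iterates. Second, we show that tabular RETD can diverge for every $\beta,c>0$ with $\beta(1+c)<1$. We also show that RETD with a single constant stepsize can diverge exponentially on a problem where ETD converges exponentially. Third, we find the exact policy mismatch at which every such choice becomes unsafe. Fourth, we give a repair and determine its exact stability region in the centering rate, the regularizer, and the follow-on decay.

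## 2 Preliminaries

Consider a finite MDP with rewards $R_{t+1}=r(S_t,A_t,S_{t+1})$, discount $\gamma\in(0,1)$, target policy $\pi$, and behavior policy $\mu$. The policies have transition matrices $P_\pi$ and $P_\mu$. Let $d$ be the stationary distribution of $P_\mu$, and let $D_\mu=\operatorname{diag}(d)$. Values are approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top$. We write
$$\rho_t=\frac{\pi(A_t\mid S_t)}{\mu(A_t\mid S_t)},\qquad \delta_t=R_{t+1}+\gamma\phi(S_{t+1})^\top\theta_t-\phi(S_t)^\top\theta_t .$$

Following Hallak et al. (2016), the follow-on trace has a decay $\zeta\in(0,1)$:
$$F_0=1,\qquad F_t=1+\zeta\rho_{t-1}F_{t-1}.$$
The standard choice is $\zeta=\gamma$. The limiting weights $f(s)=\lim_t\mathbb E[F_t\mathbf 1\{S_t=s\}]$ satisfy $f=d+\zeta P_\pi^\top f$. Put $D_f=\operatorname{diag}(f)$ and $\|v\|_f^2=v^\top D_fv$, and define $\|v\|_d$ likewise. ETD adds $\alpha_tF_t\rho_t\delta_t\phi(S_t)$ to $\theta_t$. Its key matrix is $D_f(I-\gamma P_\pi)$.

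A matrix $K$, symmetric or not, is *positive definite* if $v^\top Kv>0$ for all $v\ne0$.

## 3 Centering at a Fixed Rate

Give the centering variable of RETD its own constant rate $\beta$:
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t(F_t\rho_t\delta_t-\omega_t)\phi(S_t),\\
\omega_{t+1}&=\omega_t+\beta\bigl(F_t\rho_t\delta_t-(1+c)\omega_t\bigr).
\end{aligned}\tag{1}
$$
With $\alpha_t\equiv\beta$ and $\zeta=\gamma$, this is the algorithm run by Chen et al. (2026). Throughout, set
$$q=1-\beta(1+c),\qquad p=q+\beta=1-\beta c .$$
The second line of (1) is $\omega_{t+1}=q\omega_t+\beta F_t\rho_t\delta_t$, so $q$ measures the memory of the average.

### 3.1 The key matrix at a fixed rate

Freeze $\theta$ and work in stationarity. The term $F_t\rho_t\delta_t$ enters $\omega_{t+1+j}$ with weight $\beta q^j$, and is then multiplied by $\phi(S_{t+1+j})$. Regrouping terms, as one does for eligibility traces (Sutton, 1988), gives the mean update
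$$\mathbb E\Bigl[F_t\rho_t\delta_t\Bigl(\phi(S_t)-\beta\sum_{j\ge0}q^j\phi(S_{t+1+j})\Bigr)\Bigr]=b-A\theta .\tag{2}$$
When $q=0$, this is an emphatically weighted residual algorithm (Baird, 1995). When $q>0$, the correction reaches further into the future, and those later states are chosen by the behavior policy.

For a stochastic matrix $M$, define $K(M)$ by
$$u^\top K(M)v=\sum_{s,s'}f(s)P_\pi(s,s')\Bigl(u(s)-\beta\bigl[(I-qM)^{-1}u\bigr](s')\Bigr)\bigl(v(s)-\gamma v(s')\bigr).\tag{3}$$
Conditioning on $S_{t+1}$ in (2) gives $A=\Phi^\top K_\mu\Phi$, where $K_\mu=K(P_\mu)$. For $\zeta=\gamma$, the identity $\gamma P_\pi^\top f=f-d$ yields
$$K_\mu=D_f(I-\gamma P_\pi)-\beta(I-qP_\mu^\top)^{-1}(P_\pi^\top D_f-D_f+D_\mu).\tag{4}$$

On a fixed problem, $\beta(I-qP_\mu^\top)^{-1}\to d\mathbf 1^\top/(1+c)$ as $\beta\to0$. Thus $K_\mu$ tends to $D_f(I-\gamma P_\pi)-dd^\top/(1+c)$, the matrix analyzed by Chen et al. (2026). The convergence is not uniform over problems.

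### 3.2 A three-state counterexample

Take $\gamma=\zeta=0.9$, $\beta=0.01$ and $c=9$. Chen et al. use these values on their two-state tasks, and they satisfy $c\ge\gamma/(1-\gamma)$. Let
$$
P_\pi=\begin{bmatrix}0&1&0\\1&0&0\\1&0&0\end{bmatrix},\qquad
P_\mu=\begin{bmatrix}1-10^{-5}&10^{-5}&0\\ \tfrac12&0&\tfrac12\\1&0&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}0\\1\\-2000\end{bmatrix}.
$$
Then $f\approx(5.263,\ 4.737,\ 5\times10^{-6})$, and the vanishing-rate formula gives $A\approx24.74>0$. At the actual rate,
$$(I-qP_\mu)^{-1}\Phi\approx(-0.08,\ -899.07,\ -2000.07)^\top,$$
and the three terms of (3) give
$$A\approx-42.59+4.74+20.00=-17.85<0.$$
The average carries a heavily weighted error into the third state, whose own emphatic weight is too small to correct it.

## 4 Importance-Weighted Centering

The example suggests making the stored error follow the target policy. *Importance-weighted RETD* (IW-RETD) keeps the first line of (1) and uses
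$$\omega_{t+1}=q\rho_t\,\omega_t+\beta F_t\rho_t\delta_t .\tag{5}$$
It coincides with RETD on-policy, and also when $q=0$.

### 4.1 The key matrix of IW-RETD

The term with index $j$ in (2) now carries the factor $\rho_{t+1}\cdots\rho_{t+j}$. The mean update is again of the form $b-A\theta$, with
$$A=\Phi^\top K_\pi\Phi,\qquad K_\pi=K(P_\pi).$$
Let $U$ denote the forward shift along a target trajectory. The TD error applies $I-\gamma U$ to the features, and the update direction applies
$$I-\beta U(I-qU)^{-1}=(I-pU)(I-qU)^{-1}.$$
Stability will be decided by the ratio of these two filters,
$$G(z)=\frac{(1-\gamma z)(1-qz)}{1-pz}.\tag{6}$$
Positive-real conditions on such ratios are classical in recursive identification (Ljung, 1977).

### 4.2 A three-state analysis

In the example of Section 3.2, the first two entries of $(I-qP_\pi)^{-1}\Phi$ are $4.737$ and $5.263$. Hence
$$A\approx0.25+4.51+20.00=24.76>0.$$
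By Corollary 5 below, these parameters make IW-RETD stable on every problem with $\gamma=0.9$. At $\beta=0.01$, the exact requirement is $c\ge100(1-\sqrt{0.9})\approx5.13$.

## 5 Theoretical Analysis

**Assumption 1 (Problems).** The state and action spaces are finite, $P_\mu$ is irreducible and aperiodic, $\mu(a\mid s)>0$ whenever $\pi(a\mid s)>0$, and $\Phi$ has full column rank.

**Assumption 2 (Centering).** $\beta>0$, $c>0$ and $\beta(1+c)\le1$. Equivalently, $0\le q<p<1$.

Both assumptions hold from here on. A method is *stable* on a problem if every eigenvalue of its matrix $A$ has positive real part. It is *universally stable* if this holds on every problem with the given discount. The first theorem connects stability to the sampled iterates. It needs no second moment of the trace.

**Theorem 1 (Mean field).** *Let $\alpha_t=a/(t+t_0)$ with $a,t_0>0$.*

*(i) If RETD or IW-RETD is stable on a problem, then its iterates satisfy $\theta_t\to A^{-1}b$ almost surely.*

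*(ii) Suppose that $q>0$ and that the matrix $A$ of RETD has an eigenvalue with negative real part. Fix $t_0$. For all but countably many $a$, and Lebesgue-almost every $(\theta_0,\omega_0)$, we have $\sup_t\|\theta_t\|=\infty$ almost surely.*

The proof is in Appendix A. Our main negative result shows that a single problem can defeat an entire parameter scan.

**Theorem 2 (Divergence of RETD).** *Let $\zeta=\gamma$, and let $\Omega$ be a compact set of pairs $(\beta,c)$ with $\beta,c>0$ and $\beta(1+c)<1$. There are a two-action MDP with zero rewards and policies $\pi,\mu$ such that $\rho_t\le1/\gamma$, the trace $F_t$ is bounded by a constant, and the following hold for every $(\beta,c)\in\Omega$.*

*(i) $\det K_\mu<0$. Thus $A$ has a negative real eigenvalue, and Theorem 1(ii) applies, for $\Phi=I$ and for every invertible $\Phi$.*

*(ii) There is a scalar feature such that, with $\alpha_t\equiv\beta$, $\omega_0=0$ and any $\theta_0\ne0$, almost surely*
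$$\liminf_t\tfrac1t\log|\theta_t^{\rm RETD}|>0>\limsup_t\tfrac1t\log|\theta_t^{\rm ETD}| .$$

*Proof sketch.* A long corridor raises the emphasis before the agent enters a comb with $m$ teeth. Bootstrapping propagates the value of the last tooth back along the spine. Falling into an earlier tooth therefore produces a negative TD error. The behavior policy carries that error, stored in $\omega$, to the last tooth, where subtracting it raises the value further. Each tooth adds the same gain $\kappa>0$ to this loop, and the determinant has the sign of $1-m\kappa$. The complete proof is in Appendix B. ∎

The mismatch in Theorem 2 cannot be reduced.

**Proposition 3 (Mild mismatch).** *Let $\zeta=\gamma$. The matrix $K_\mu$ is positive definite if $\pi=\mu$. It is also positive definite if $\rho_t\le\bar\rho<1/\gamma$ and*
$$1+c>\sqrt{\bar\rho/(1-\gamma\bar\rho)} .$$

Consequently, some pair $(\beta,c)$ with $q>0$ makes RETD stable on all problems with ratios at most $\bar\rho$ if and only if $\gamma\bar\rho<1$. The repaired method needs no bound on the ratios.

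**Theorem 4 (Exact stability region).** *IW-RETD is universally stable if and only if $\zeta\ge\zeta_\star$, where*
$$\zeta_\star=\begin{cases}\max\{p,\gamma\}^2,&p\ne\gamma,\\ q^2,&p=\gamma.\end{cases}$$
*If $\zeta\ge\zeta_\star$, then $K_\pi$ is positive definite on every problem. Otherwise, some problem with one feature has $A<0$.*

*Proof sketch.* The shift has norm at most $\zeta^{-1/2}$ in the emphatic inner product. A zero or pole of $G$ inside that radius produces a counterexample. In the absence of one, a contraction inequality gives positivity. At $p=\gamma$, the pole cancels the zero $1/\gamma$. The complete proof is in Appendix C. ∎

**Corollary 5 (Standard trace).** *Let $\zeta=\gamma$. IW-RETD is universally stable if and only if $\beta c\ge1-\sqrt\gamma$. RETD is universally stable if and only if $\beta(1+c)=1$ and $\beta\le\sqrt\gamma$.*

*Proof.* For $\zeta=\gamma$, the condition of Theorem 4 is $p\le\sqrt\gamma$. For RETD, Theorem 2 excludes $q>0$. At $q=0$ the two methods coincide and $p=\beta$. ∎

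The case $p=\gamma$ goes below the decay $\gamma^2$ of Hallak et al. (2016). Given any bound $\bar\rho$ on the ratios, choose
$$0<q<\min\{\gamma,1/\bar\rho\},\qquad \beta=\gamma-q,\qquad c=\frac{1-\gamma}{\beta},\qquad\zeta=q^2 .$$
IW-RETD is then universally stable. The multipliers $\zeta\rho_t$ and $q\rho_t$ of its two scalar recursions are uniformly below one, and in particular $F_t$ is bounded. As $q$ ranges over $(0,\gamma)$, this family joins the residual-gradient algorithm to ETD with decay $\gamma^2$.

Fixed-rate centering also inherits the double-sampling bias of residual algorithms. Suppose two states are visited independently and uniformly, with one action, $\phi=\pm1$ and $R_{t+1}=\phi(S_{t+1})$. The true value is zero, but (2) gives the limit $-\beta/(1+\gamma\beta)$. Under IW-RETD this bias has a bound whose constant does not depend on the policies.

**Proposition 6 (Bias).** *Let $\zeta=\gamma$ and $p<\sqrt\gamma$, and suppose that the true value $v_\pi$ lies in $\operatorname{span}(\Phi)$. Put*
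$$\varsigma^2=\sum_sf(s)\operatorname{Var}_\pi\bigl(R_1+\gamma v_\pi(S_1)\mid S_0=s\bigr).$$
*The limit $\theta^\star=A^{-1}b$ of IW-RETD satisfies*
$$\|\Phi\theta^\star-v_\pi\|_f\le\frac{\beta\varsigma}{(1-\sqrt\gamma)(\sqrt\gamma-p)} .$$

Propositions 3 and 6 are proved in Appendix C.

## 6 Scope and limitations

Theorem 2 does not contradict the vanishing-rate analysis of Chen et al. (2026). It is a worst-case statement. Its instance is large and its divergence can be very slow, so it makes no prediction about standard benchmarks. We report no experiments. The convergence guarantee for IW-RETD uses a fixed centering rate and a harmonic stepsize for $\theta$. The boundary $\gamma\bar\rho=1$ and the region in Theorem 4 are exact, but the constants in Propositions 3 and 6 are not claimed to be optimal.

## 7 Conclusions and future work

At a fixed rate, centering passes each TD error on to states visited later. If the behavior policy selects those states, no regularizer that leaves memory in the average is safe on all problems, even with a lookup table. If importance weighting makes the target policy select them, universal stability is decided by the zeros and the pole of one rational function. Natural next steps are to find the optimal regularizer for $\gamma\bar\rho<1$, to add eligibility traces, and to obtain finite-time bounds along the line $p=\gamma$.

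## Appendix A: Convergence and divergence of the iterates

We use block averaging (Kushner and Yin, 2003), keeping track of the memory in $\omega$. Since $d>0$, we may assume $S_0\sim d$ and extend the behavior process to a two-sided stationary ergodic process.

### A.1 Averages

Set
$$\vartheta_t=(\theta_t,1),\qquad \varphi_t=(\phi(S_t),0),\qquad \xi_t=F_t\rho_t\bigl(\gamma\phi(S_{t+1})-\phi(S_t),\,R_{t+1}\bigr).$$
Let $q_t=q$ for RETD and $q_t=q\rho_t$ for IW-RETD. Both methods become the linear system
$$\vartheta_{t+1}=\vartheta_t+\alpha_t(\xi_t^\top\vartheta_t-\omega_t)\varphi_t,\qquad\omega_{t+1}=q_t\omega_t+\beta\xi_t^\top\vartheta_t .$$
Write $Q_{i,t}=q_i\cdots q_{t-1}$, with $Q_{t,t}=1$. Given the history through $S_i$, its expectation is $q^{t-i}$. Define
$$u_t=\beta\sum_{0\le i<t}Q_{i+1,t}\xi_i,\qquad \hat u_t=\beta\sum_{0\le i<t}Q_{i+1,t}\|\xi_i\|,$$
$$H_t=\varphi_t(\xi_t-u_t)^\top,\qquad W_t=\|\varphi_t\|(\|\xi_t\|+\hat u_t)\ge\|H_t\| .$$

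The stationary trace $\bar F_t=\sum_{j\ge0}\zeta^j\rho_{t-j}\cdots\rho_{t-1}$ has mean $1/(1-\zeta)$, and $\mathbb E|\bar F_t-F_t|=O(\zeta^t)$. Replacing $F$ by $\bar F$ and summing over all $i<t$ gives stationary integrable versions of the four sequences. The expected change at time $t$ is
$$O\Bigl(\zeta^t+q^t+\sum_{0\le i<t}q^{t-1-i}\zeta^i\Bigr),$$
which is summable. Hence $\sup_t\mathbb E\hat u_t<\infty$, and the ergodic theorem gives, almost surely,
$$\frac1n\sum_{t<n}H_t\to H=\begin{bmatrix}-A&b\\0&0\end{bmatrix},\qquad\frac1n\sum_{t<n}W_t\to W<\infty .\tag{7}$$
The value of $H$ follows from the regrouping in Sections 3.1 and 4.1, which absolute integrability justifies.

### A.2 One block

Fix $h>0$ with $hW\le1/2$, and put $n_k=\lceil e^{kh/a}\rceil$. Abbreviate $n=n_k$ and $n'=n_{k+1}$. Summation by parts in (7) gives
$$\sum_{n\le t<n'}\alpha_tH_t\to hH,\qquad w_k:=\sum_{n\le t<n'}\alpha_tW_t\to hW .$$
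Let $L_k$ be the linear map from $(\vartheta_n,\sqrt{\alpha_n}\,\omega_n)$ to $(\vartheta_{n'},\sqrt{\alpha_{n'}}\,\omega_{n'})$. We claim that, almost surely,
$$\limsup_k\|L_k-\operatorname{diag}(I+hH,0)\|\le2h^2W^2 .\tag{8}$$

Take any input with $\|\vartheta_n\|\le1$ and $\sqrt{\alpha_n}|\omega_n|\le1$. Let $\Delta=\max_{n\le t\le n'}\|\vartheta_t-\vartheta_n\|$. For $t\ge n$,
$$\omega_t=u_t^\top\vartheta_n+Q_{n,t}(\omega_n-u_n^\top\vartheta_n)+\beta\sum_{n\le i<t}Q_{i+1,t}\xi_i^\top(\vartheta_i-\vartheta_n).$$
Substituting into the update shows that, for $n\le t\le n'$,
$$\Bigl\|\vartheta_t-\vartheta_n-\sum_{n\le i<t}\alpha_iH_i\vartheta_n\Bigr\|\le w_k\Delta+\epsilon_k,$$
where
$$\epsilon_k=\max_s\|\phi(s)\|\,(\sqrt{\alpha_n}+\alpha_n\hat u_n)\sum_{t\ge n}Q_{n,t}.$$
Conditioning on the history through $S_n$ gives $\mathbb E\epsilon_k=O(\sqrt{\alpha_{n_k}})$. This is summable in $k$, so $\epsilon_k\to0$ almost surely.

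Since $\Delta\le(1+\Delta)w_k+\epsilon_k$, we obtain $\limsup_k\Delta\le2hW$, uniformly over inputs. This bounds the $\vartheta$ component in (8). For the other component,
$$\sqrt{\alpha_{n'}}|\omega_{n'}|\le Q_{n,n'}+(1+\Delta)\sqrt{\alpha_{n'}}\,\hat u_{n'} .$$
Both $Q_{n,n'}$ and $\sqrt{\alpha_{n'}}\hat u_{n'}$ have summable expectations, so the right side tends to zero. This proves (8).

### A.3 Proof of Theorem 1

*(i)* Choose an inner product and $\lambda>0$ such that $\|I-hA\|\le1-\lambda h$ for small $h$. Let $e_k=(\theta_{n_k}-A^{-1}b,\sqrt{\alpha_{n_k}}\omega_{n_k})$. By (8), for all large $k$,
$$\|e_{k+1}\|\le(1-\lambda h)\|e_k\|+Ch^2(1+\|e_k\|),$$
with $C$ independent of $h$. For small $h$ this gives $\limsup_k\|e_k\|=O(h)$. By the bound on $\Delta$, the motion within a block is also $O(h)$. Letting $h\to0$ along a sequence proves (i).

*(ii)* Differences of solutions obey the homogeneous system, in which the last coordinate of $\vartheta$ is zero. Let $E_+$ be the invariant subspace of $-A$ for its eigenvalues with positive real part. Let $E_0$ be the complementary invariant subspace together with the $\omega$ coordinate. For suitable norms, some $\lambda>0$ and all small $h$, the map $\operatorname{diag}(I-hA,0)$ expands $E_+$ by at least $1+3\lambda h$. On $E_0$ it has norm at most $1+\lambda h$.

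Use the maximum of the two norms, and take $h$ so small that the error in (8) is eventually at most $\lambda h$. From then on, each $L_k$ preserves the cone $\|x_0\|\le\|x_+\|$. Inside the cone it multiplies $\|x_+\|$ by at least $1+2\lambda h$.

By a Schur complement, the one-step homogeneous map on $(\theta,\omega)$ has determinant
$$q-\alpha_t\,p\,F_t\rho_t\bigl(\phi(S_t)-\gamma\phi(S_{t+1})\bigr)^\top\phi(S_t).$$
There are finitely many histories of each length, and $q>0$. So outside a countable set of values of $a$, all these maps are invertible. Pulling a nonzero cone vector back to time zero gives a homogeneous solution with unbounded $\theta$.

On almost every path, the initial conditions with bounded $\theta$ therefore form a proper affine subspace or the empty set. Fubini's theorem proves (ii). ∎

## Appendix B: The tabular counterexample

### B.1 The environment

Let $\varepsilon=(1-\gamma)/2$, and put $\kappa=q\varepsilon/(1+c)$. By compactness, choose $m$ with $m\kappa>1$ throughout $\Omega$.

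The states form a corridor $\{0,\dots,n\}$ and a comb $B=\{x_1,\dots,x_m,z_1,\dots,z_m\}$. The target policy always selects *follow*. We will choose $\sigma\in(0,1)$, then $n$, then $\eta\in(0,1)$.

| State | *follow* | *deviate* | $\mu(\textit{follow})$ |
|---|---|---|---|
| $j<n$ | $j+1$ | $0$ | $\gamma$ |
| $n$ | $x_1$ with probability $\eta$, else $0$ | $0$ | $1-\varepsilon$ |
| $x_i$, $i<m$ | $x_{i+1}$ with probability $\sigma$, else $z_i$ | $0$ | $1-\varepsilon$ |
| $x_m$ | $z_m$ | $0$ | $1-\varepsilon$ |
| $z_i$ | $z_i$ | $0$ with probability $\sigma$, else $z_m$ | $1-\varepsilon$ |

The behavior chain is irreducible and has a self-loop at $0$. Every multiplier $\gamma\rho_t$ is at most one. Among any $n+1$ consecutive multipliers, at least one is at most $\gamma/(1-\varepsilon)<1$. Hence $F_t$ is bounded.

For $j<n$, we have $d(j+1)=\gamma d(j)$ and $f(j+1)=d(j+1)+\gamma f(j)$. The ratio $f/d$ therefore increases by one at each step, and
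$$f(n)\ge(n+1)d(n).\tag{9}$$

### B.2 Proof of Theorem 2(i)

By (4), $\det K_\mu$ has the same sign as $\det N$, where
$$N=D_f^{-1}K_\mu^\top=I-\hat P+\beta(I-P_\pi-E)(I-qP_\mu)^{-1},$$
$$E=D_f^{-1}D_\mu,\qquad \hat P(s',s)=\frac{\gamma f(s)P_\pi(s,s')}{f(s')}.$$
We evaluate three successive limits.

**Step 1: $\eta\to0$.** Let $P_B$ and $M_B$ be the restrictions of $P_\pi$ and $P_\mu$ to the comb, and let $e_1$ be the indicator of $x_1$. The balance equations give
$$d_B^\top=\eta(1-\varepsilon)d(n)\,e_1^\top(I-M_B)^{-1},\qquad f_B^\top=\bigl(\gamma\eta f(n)e_1^\top+d_B^\top\bigr)(I-\gamma P_B)^{-1}.\tag{10}$$
At $\eta=0$, the corridor is closed under both policies and is the only recurrent class of $P_\mu$. Thus $d$ and $f$ have positive limits on the corridor. By (10), $d_B/\eta$ and $f_B/\eta$ have positive limits on the comb. It follows that $N$ converges.

List the corridor first. The limits of $P_\pi$ and $P_\mu$ are block lower triangular. So is $\hat P$, because the target policy never leaves the comb. Hence the limit of $N$ is block lower triangular.

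Its first diagonal block is the matrix $N$ of the corridor alone. There the target transitions are deterministic, and (3) factors as
$$K_\mu=\bigl(I-\beta P_\pi(I-qP_\mu)^{-1}\bigr)^\top D_f(I-\gamma P_\pi).$$
Since $\|\beta P_\pi(I-qP_\mu)^{-1}\|_\infty=1/(1+c)<1$, all three factors have positive determinant.

The second diagonal block is
$$N_B=I-\hat P_B+\beta(I-P_B-E_B)(I-qM_B)^{-1},$$
where $\hat P_B$ and $E_B$ now denote the limits of the comb blocks. It remains to make $\det N_B$ negative.

**Step 2: $n\to\infty$.** Divide (10) by $\gamma\eta f(n)$. By (9), the normalized $d_B$ tends to zero. The normalized $f_B$ tends to the positive vector $f^\circ=(I-\gamma P_B^\top)^{-1}e_1$, which satisfies
$$f^\circ(x_{i+1})=\gamma\sigma f^\circ(x_i),\qquad(1-\gamma)f^\circ(z_i)=\gamma P_\pi(x_i,z_i)f^\circ(x_i).$$
List the $x_i$ before the $z_i$. Then
$$E_B\to0,\qquad\hat P_B\to\begin{bmatrix}T&0\\(1-\gamma)I&\gamma I\end{bmatrix},$$
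where $T$ has ones on its subdiagonal and zeros elsewhere. This limit does not depend on $\sigma$.

**Step 3: $\sigma\to0$.** Let $J=\mathbf 1e_m^\top\in\mathbb R^{m\times m}$, so that $J^2=J$. In the limit,
$$I-P_B=\begin{bmatrix}I&-I\\0&0\end{bmatrix},\qquad M_B=\begin{bmatrix}0&(1-\varepsilon)I\\0&(1-\varepsilon)I+\varepsilon J\end{bmatrix}.$$
For every $j\ge1$, therefore,
$$(I-P_B)M_B^j=\begin{bmatrix}0&-\varepsilon J\\0&0\end{bmatrix}.$$
Since $\varepsilon\beta\sum_{j\ge1}q^j=\kappa$, the limit of $N_B$ is
$$\begin{bmatrix}(1+\beta)I-T&-\beta I-\kappa J\\-(1-\gamma)I&(1-\gamma)I\end{bmatrix}.$$
Adding the second block column to the first shows that its determinant is
$$(1-\gamma)^m\det(I-T-\kappa J)=(1-\gamma)^m\bigl(1-\kappa e_m^\top(I-T)^{-1}\mathbf 1\bigr)=(1-\gamma)^m(1-m\kappa)<0 .$$

The pair $(\beta,c)$ enters only through expressions $\beta(I-qM)^{-1}$. These are jointly continuous in $(\beta,c)\in\Omega$ and the substochastic matrix $M$, so all three limits are uniform on $\Omega$. Choosing $\sigma$ small, then $n$ large, then $\eta$ small gives $\det K_\mu<0$ throughout $\Omega$.

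For invertible $\Phi$ we have $\det A=(\det\Phi)^2\det K_\mu<0$, so $A$ has a negative real eigenvalue. ∎

### B.3 Proof of Theorem 2(ii)

Let $v$ be a real eigenvector of $K_\mu$ with a negative eigenvalue, so that $v^\top K_\mu v<0$. Use the feature $\Phi=\nu v$, with $\nu>0$ small. Put
$$Y_t=F_t\rho_t\bigl(v(S_t)-\gamma v(S_{t+1})\bigr),\qquad\chi_t=-\frac{\omega_t}{\nu\theta_t}.$$
Since the trace is bounded, $|Y_t|\le C$ for a constant $C$. Recursion (1) with $\alpha_t\equiv\beta$ reads
$$\theta_{t+1}=g_t\theta_t,\qquad\chi_{t+1}=\frac{q\chi_t+\beta Y_t}{g_t},\qquad g_t=1-\beta\nu^2(Y_t-\chi_t)v(S_t).$$

Take $2\beta\nu^2C\|v\|_\infty\le1-p$. If $|\chi_t|\le C$, then $g_t\ge p$ and $|\chi_{t+1}|\le(q+\beta)C/p=C$. Since $\chi_0=0$, these bounds hold at all times, and $\theta_t$ never vanishes.

It follows that $\chi_{t+1}=q\chi_t+\beta Y_t+O(\nu^2)$. Hence, uniformly in $t$ and the sample path,
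$$\chi_t=\beta\sum_{i<t}q^{t-1-i}Y_i+O(\nu^2).$$
Expanding $\log g_t$ and applying (7) to the feature $v$ gives
$$\liminf_t\tfrac1t\log|\theta_t|\ge-\beta\nu^2\,v^\top K_\mu v-O(\nu^4),$$
which is positive for small $\nu$.

For ETD, the same calculation with $\chi_t\equiv0$ gives
$$\limsup_t\tfrac1t\log|\theta_t|\le-\beta\nu^2\,v^\top D_f(I-\gamma P_\pi)v+O(\nu^4).$$
This is negative for small $\nu$, because the ETD key matrix is positive definite (Sutton et al., 2016; see also (13) below). ∎

## Appendix C: Positive definiteness

### C.1 Two inequalities

Let $(X_t)$ be a target-policy trajectory with $X_0\sim d$. Consider the Hilbert space of sequences of random variables with inner product
$$\langle w,w'\rangle=\sum_{t\ge0}\zeta^t\,\mathbb E[w_tw'_t].$$
The shift $(Uw)_t=w_{t+1}$ satisfies $\zeta\|Uw\|^2=\|w\|^2-\mathbb Ew_0^2$. This is a trajectory version of the norm inequality of Hallak et al. (2016). It implies that $\sqrt\zeta\,U$ is a contraction. For $0\le\lambda\le\sqrt\zeta$, it also gives
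$$2\langle(I-\lambda U)w,w\rangle=\|(I-\lambda U)w\|^2+\|w\|^2-\lambda^2\|Uw\|^2\ge\|(I-\lambda U)w\|^2+\mathbb Ew_0^2 .\tag{11}$$

Identify a vector $v$ with the sequence $v_t=v(X_t)$, whose norm is $\|v\|_f$. If $v\ne0$ and $0\le\lambda<1$, then $(I-\lambda U)v\ne0$. Otherwise, conditioning on $X_0$ would give $v=\lambda P_\pi v$.

Define the bounded sequence $y_t=\sum_{j\ge0}q^jv_{t+j}$. Then $v=(I-qU)y$ and $v-\beta Uy=(I-pU)y$. By (3) and the Markov property,
$$v^\top K_\pi v=\langle(I-\gamma U)(I-qU)y,\ (I-pU)y\rangle .\tag{12}$$

**Lemma 7.** *Let $V$ be a contraction on a real Hilbert space. Let $0\le g\le1$, $0\le k<l\le1$ and $\tau=(l-k)/(1-k)$. For any $y$, put $v=(I-kV)y$ and $w=(I-V)y$. Then*
$$\langle(I-gV)v,(I-lV)y\rangle\ge(1-\tau)\langle(I-gV)v,v\rangle+\tau g(1-k)\|w\|^2 .$$

*Proof.* We have
$$(I-lV)y=(1-\tau)v+\tau w,\qquad(I-gV)v=g(I-kV)w+(1-g)\bigl(kw+(1-k)y\bigr).$$
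Contractivity gives $\langle(I-kV)w,w\rangle\ge(1-k)\|w\|^2$ and $\langle y,w\rangle\ge0$. So the second identity yields $\langle(I-gV)v,w\rangle\ge g(1-k)\|w\|^2$. The first identity completes the proof. ∎

### C.2 Proof of Theorem 4

**Sufficiency.** Let $v\ne0$. Suppose first that $\max\{p,\gamma\}\le\sqrt\zeta$. Apply Lemma 7 to (12) with
$$V=\sqrt\zeta\,U,\qquad(g,k,l)=(\gamma,q,p)/\sqrt\zeta .$$
The first term of the lower bound is nonnegative. The second is positive, because $\tau g(1-k)>0$ and $(I-qU)w=(I-\sqrt\zeta U)v\ne0$.

Suppose next that $p=\gamma$ and $q\le\sqrt\zeta$. With $w=(I-\gamma U)y$, equations (12) and (11) give
$$v^\top K_\pi v=\langle(I-qU)w,w\rangle\ge\tfrac12\|(I-\gamma U)v\|^2>0 .$$
In both cases $A=\Phi^\top K_\pi\Phi$ is positive definite, so its eigenvalues have positive real parts.

**Necessity.** Let $\zeta<\zeta_\star$. If $p\ne\gamma$, the function $G$ in (6) has a zero at $1/\gamma$ and a pole at $1/p$. If $p=\gamma$, it has a zero at $1/q$. In either case, it has a zero or pole in the disc $|z|<\zeta^{-1/2}$. Near that point $G$ takes negative real values. Choose $z$ in the disc with $pz\ne1$ and $G(z)<0$.

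Evaluate the right side of (12) on the deterministic sequences $\operatorname{Re}z^t$ and $\operatorname{Im}z^t$. The two values sum to
$$\frac{|1-pz|^2\,G(z)}{1-\zeta|z|^2}<0,$$
so one of them is negative. The form is continuous in $y$. Hence it remains negative for some truncation $y$ with $y_t=0$ for $t\ge n$. Put $v=(I-qU)y$. Telescoping gives $y_t=\sum_jq^jv_{t+j}$.

Take states $0,\dots,n$ with the scalar feature $\phi(j)=v_j$. The target action moves from $j$ to $\min\{j+1,n\}$, and a second action moves to $0$. The behavior policy selects the target action with probability $\eta\in(0,1)$, so Assumption 1 holds. The matrix $K_\pi$ depends on the behavior policy only through $d$, which concentrates on state $0$ as $\eta\to0$. Thus $A$ tends to the negative value just constructed. ∎

### C.3 Proof of Proposition 3

Suppose $\pi=\mu$. Then $f=d/(1-\gamma)$ and the target trajectory is stationary. Apply Lemma 7 in $L^2$ of that trajectory, with $V$ the isometric shift, $y=\sum_jq^jv(X_j)$ and $(g,k,l)=(\gamma,q,p)$. By (3), its left side is $(1-\gamma)v^\top K_\mu v$. Since $\tau=1/(1+c)$,
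$$v^\top K_\mu v\ge\frac{c}{1+c}\|v\|_d^2 .$$

Now suppose $\rho_t\le\bar\rho<1/\gamma$. Then $\bar F_0\rho_0\le L:=\bar\rho/(1-\gamma\bar\rho)$. By (11), for $v\ne0$,
$$\mathcal Q:=v^\top D_f(I-\gamma P_\pi)v\ge\tfrac12\|(I-\gamma U)v\|^2+\tfrac12\|v\|_d^2>0.\tag{13}$$
Under the stationary behavior process, Cauchy–Schwarz gives, for each $j\ge0$,
$$\bigl|\mathbb E\bigl[\bar F_0\rho_0\bigl(v(S_0)-\gamma v(S_1)\bigr)v(S_{1+j})\bigr]\bigr|\le\|(I-\gamma U)v\|\,\sqrt L\,\|v\|_d\le\sqrt L\,\mathcal Q .$$
The weights $\beta q^j$ in (2) sum to $1/(1+c)$. Therefore
$$v^\top K_\mu v\ge\Bigl(1-\frac{\sqrt L}{1+c}\Bigr)\mathcal Q>0.\qquad∎$$

### C.4 Proof of Proposition 6

Let $v=\Phi\theta^\star-v_\pi$, which lies in $\operatorname{span}(\Phi)$. Let $\delta^\pi$ be the sequence of TD errors of $v_\pi$ along the target trajectory. Then $\|\delta^\pi\|=\varsigma$ and $\langle\delta^\pi,v\rangle=0$. Since $\|U\|\le1/\sqrt\gamma$, we also have $\|Uy\|\le\|v\|_f/(\sqrt\gamma-q)$. Testing the equilibrium equation in the direction $v$ gives
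$$v^\top K_\pi v=\langle\delta^\pi,v-\beta Uy\rangle\le\frac{\beta\varsigma\|v\|_f}{\sqrt\gamma-q}.$$
The first term of Lemma 7, with the choices of Section C.2, gives
$$v^\top K_\pi v\ge\frac{\sqrt\gamma-p}{\sqrt\gamma-q}\,(1-\sqrt\gamma)\,\|v\|_f^2 .$$
Combining the two bounds proves the claim. ∎
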